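# Sharp Sample Complexity of Variational Invertible Residual Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shekhar et al. (2026) prove that variational training is consistent in Wasserstein distance for invertible neural networks (INNs) and normalizing flows (NFs) built from tanh residual blocks with bounded operator norms. We determine how far this guarantee can be improved. For fixed depth, dimension $d$, width $H\ge d$, latent dimension at least $d/2$, and any polynomial sample size $n\ge d$, we prove a lower bound valid for every estimator. A variational estimator matches it within a factor $\log n$.

For wide networks the optimal error is $d^{7/8}n^{-3/8}$ up to $n=d^9$. Constant accuracy therefore takes $d^{7/3}$ samples, up to logarithms. Beyond $d^9$ the rate passes through infinitely many phases, and no width-independent bound of the form $\mathrm{poly}(d)/\sqrt n$ is possible. The exponents are determined by the Taylor expansion of the activation at the origin.

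## 1 Introduction

An INN solves a Bayesian inverse problem by learning one bijection $T=(T_{\mathbf y},T_{\mathbf z})$ from $\mathbb R^d$ to $\mathbb R^{d_{\mathbf y}}\times\mathbb R^{d_{\mathbf z}}$ (Ardizzone et al., 2019). The first component predicts the observation $Y$ from the parameter $X$. The second maps $X$ to a latent variable $Z$ of known law. The posterior at $y$ is then approximated by the law of $T^{-1}(y,Z)$. When $d_{\mathbf y}=0$, the model is an NF.

Shekhar et al. (2026) place both models in a variational framework, called VINA. With an integral probability metric as the unsupervised loss, its objective is

$$
\underbrace{\frac1n\sum_{i=1}^n|T_{\mathbf y}(X_i)-Y_i|^2}_{\widehat L_{\mathbf y}(T)}
+\lambda\,\underbrace{\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\big[g(Y_i,Z_i)-g(Y_i,T_{\mathbf z}(X_i))\big]}_{\widehat L_{\mathbf z}(T)},
\tag{1}
$$

where $\mathcal G$ is a class of critics and the $Z_i$ are fresh latent draws.

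Their concrete guarantees, Theorems 3.2 and B.2, use $f$-divergence losses and tanh residual networks whose weight matrices have operator norm below one. They show that the $W_1$ error is $o(1)$ when the dimension and width are fixed. The critic norm in those theorems is at least a multiple of $d^{d/2}$, and the approximation bounds decay only logarithmically in $n$. This leaves open how much a better critic, divergence or analysis could achieve.

### 1.1 Overview of the contributions

**The optimal rate.** Up to a factor $\log n$, the minimax error for this model class is

$$
\sqrt{\frac{d\,\min\{H,H_*\}}{n}},\qquad
H_*=\max_{k\text{ odd}}\ \min\Big\{d^k,\ d\,(n/d)^{1/(k+1)}\Big\}.
$$

Counting parameters thus gives the right answer up to width $H_*$, and further width has no statistical cost. The first four phases are as follows.

| Sample size | $H_*$ | Minimax error for $H\ge H_*$ |
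|---|---|---|
| $d\le n\le d^{9}$ | $d(n/d)^{1/4}$ | $d^{7/8}\,n^{-3/8}$ |
| $d^{9}\le n\le d^{13}$ | $d^3$ | $d^{2}\,n^{-1/2}$ |
| $d^{13}\le n\le d^{25}$ | $d(n/d)^{1/6}$ | $d^{11/12}\,n^{-5/12}$ |
| $d^{25}\le n\le d^{33}$ | $d^5$ | $d^{3}\,n^{-1/2}$ |

**Lower bound.** The lower bound loses no logarithm and needs only one residual block. It holds in the error criterion of Shekhar et al., for every conditioning event.

**Attainability.** The rate is attained by minimizing (1) over a finite subclass with finitely many critics. This holds at every fixed depth, and for the stronger criterion that averages the posterior error over individual observations.

**Choice of activation.** The sample size needed for constant accuracy changes from $d^{7/3}$ to $d^{5/2}$ for softplus, and to $d^3$ for ReLU.

### 1.2 Organization of the paper

Section 2 discusses earlier work. Section 3 states two general bounds, gives verifiable conditions for them, and specializes to tanh. Appendix A collects standard facts, Appendix B proves the general bounds, and Appendix C proves the lemmas they use.

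## 2 Related Works

**Guarantees for invertible models:** Hagemann and Neumayer (2021) bound the posterior error of an INN by its population losses under bounded support. Shekhar et al. (2026) extend this to moment conditions and empirical risk minimization. We reuse their split of the error into a supervised and a latent part. Bai, Ma and Risteski (2019) obtain a $W_1$ bound of order $(d^4\log n/n)^{1/4}$ for invertible generators with square weight matrices, using critics adapted to the generator class. These are all upper bounds. Li, Grohs and Petersen (2024) prove lower bounds for invertible residual networks on a different task, uniform recovery from point evaluations.

**Norm-constrained networks:** The closest lower bounds are those of Klusowski and Barron (2017), for scalar regression with $\ell_1$-constrained ridge combinations. They apply Fano's inequality to nearly orthogonal ridge functions, including Hermite ones, and we follow that idea. Vardi, Shamir and Srebro (2022) show that smoothness of the activation affects whether operator norms give width-independent uniform convergence. Their theorem for smooth activations needs a Taylor series that converges on the range of the preactivations, which excludes tanh with Gaussian inputs. Rates that change phase at powers of $d$ are known for random features and kernel regression (Ghorbani et al., 2021; Lu et al., 2023). We know of no earlier matching bounds in $(d,H,n)$ for invertible residual networks.

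**Proof techniques:** We use Maurey's sampling argument (Pisier, 1981), layerwise covering (Bartlett, Foster and Telgarsky, 2017), and inversion by fixed-point iteration (Behrmann et al., 2019). Indexing critics by pairs of candidates goes back to Yatracos (1985). Extracting monomials by finite differences is classical (Pinkus, 1999), as is Lipschitz truncation on a level set of a maximal function (Acerbi and Fusco, 1984).

## 3 Main Results

We write $|\cdot|$ for the Euclidean norm and $\gamma_j$ for the standard Gaussian law on $\mathbb R^j$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the standard Gaussian law on their domain.

### 3.1 Model class and error criterion

**Definition 3.1.** Fix $M\ge1$, $s\in(0,1)$, $B\ge0$, and a $1$-Lipschitz activation $\sigma$ with $\sigma(0)=0$. Let $\mathcal F_H$ consist of the maps $F(x)=W_2\sigma(W_1x+b)+b'$ on $\mathbb R^d$ that have at most $H$ hidden units and satisfy
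$$\|W_1\|_{op},\|W_2\|_{op}\le s,\qquad |b|,|b'|\le B.$$
Let $\mathcal T_H$ consist of the maps $(\mathrm{Id}+F_M)\circ\cdots\circ(\mathrm{Id}+F_1)$ with $F_j\in\mathcal F_H$. The value $H=\infty$ allows any finite width.

For $\sigma=\tanh$, this is Definition 3.1 of Shekhar et al. Every $T\in\mathcal T_H$ and its inverse are $J$-Lipschitz, with $J=(1-s^2)^{-M}$.

We work under realizability with Gaussian outputs. That is, we observe $n$ independent pairs $(X_i,Y_i)$, where
$$X_i=(T^*)^{-1}(Y_i,Z_i^*),\qquad (Y_i,Z_i^*)\sim\gamma_d,\qquad T^*\in\mathcal T_H .$$
Lower bounds for this model also apply when the law of $Y$ is unrestricted. Throughout,
$$d_{\mathbf z}\ge d/2,\qquad n\ge d\ge2,\qquad d\le H\le\infty .$$
Constants $c,C,d_0$ may depend on $\sigma,s,B,M$ and on the indices $k,\ell,r$ below. They never depend on $d$, $n$ or $H$.

The criterion of Shekhar et al. is the $W_1$ error for $P_{X\mid Y\in A}$, where $P_Y(A)>0$. Our upper bound controls
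$$\mathcal E(T)=\int W_1\big(P_{X\mid Y=y},\,P_{T^{-1}(y,Z)}\big)\,dP_Y(y).$$
This is stronger, because Kantorovich duality gives, for all $A$ at once,
$$W_1\big(P_{X\mid Y\in A},\,P_{T^{-1}(Y,Z)\mid Y\in A}\big)\le \mathcal E(T)/P_Y(A).\tag{2}$$

### 3.2 Minimax bounds

For an integer $r\ge1$, put $N_r=d\,(n/d)^{1/(r+1)}$.

**Assumption 3.1.** We use two conditions on the activation, one for each bound.

- **(ACT1): Nonlinearity, with indices $(k,r)$.** Here $k,r\ge1$. Some combination $\psi(x)=\sum_{i=1}^q\alpha_i\sigma(\mu_ix)$ has rescalings $\psi_\delta(x)=\delta^{-r}\psi(\delta x)$ that converge in $L^2(\gamma_1)$, as $\delta\downarrow0$, to a function $\psi_0$ whose $k$-th Hermite coefficient is nonzero.
- **(ACT2): Polynomial approximation, with indices $(\ell,r)$.** Either $r\ge2$ and some polynomial $p$ of degree at most $\ell$ satisfies $|\sigma(x)-p(x)|\le C|x|^r$ on $\mathbb R$, or $\sigma$ is the ReLU, $(\ell,r)=(0,1)$ and $p=0$.

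**Theorem 3.1 (Lower bound).** *Assume (ACT1), and let $d\ge d_0$ and $P_Y(A)>0$. For every estimator $\widehat P$, possibly randomized, there is $T^*\in\mathcal T_H$ such that, with probability at least $1/2$,*
$$W_1\big(P_{X\mid Y\in A},\widehat P\big)\ \ge\ c\sqrt{\frac dn\,\min\{H,\ d^k,\ N_r\}}.$$
*The map $T^*$ can be chosen with one nonzero block and no biases.*

**Theorem 3.2 (Upper bound).** *Assume (ACT2). There are a finite set $\mathcal N\subset\mathcal T_H$, a finite critic class $\mathcal G$ and a weight $\lambda>0$, none depending on $T^*$ or on the data, with the following property. With probability at least $1-e^{-d}$, every minimizer $\widehat T$ of (1) over $\mathcal N$ satisfies*
$$\mathcal E(\widehat T)\ \le\ C\sqrt{\frac dn\,\min\{H,\ d^\ell+N_r\}}\ \log n .$$

The proofs are in Appendices B.1 and B.2.

**Remark 3.1.** The exponents can be read off as follows. If $N=Ld$ units share the operator-norm budget evenly, each inner weight has length about $L^{-1/2}$. The degree-$k$ Taylor term of $\sigma$ then produces an output of size $\sqrt d\,L^{-k/2}$. Estimating the $dN$ outer weights costs $\sqrt{dN/n}$, and the two quantities agree at $N=N_k$. There are only about $d^k$ independent features of degree $k$, which explains the other cap.

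**Remark 3.2.** Separation of two networks in $L^2$ does not in general separate their output laws in $W_1$. The main step of the lower bound is to construct a Lipschitz witness for each pair of hard instances without losing a power of $d$ (Lemmas C.2 and C.3).

#### 3.2.1 Verifiable sufficient conditions for Assumption 3.1

**Proposition 3.1.** *Suppose $\sigma$ is smooth near $0$, and let $\mathcal K=\{k\ge1:\sigma^{(k)}(0)\ne0\}$. Then (ACT1) holds with indices $(k,k)$ for each $k\in\mathcal K$, and (ACT2) holds with $(\ell,r)$ whenever $\ell<r$ are consecutive elements of $\mathcal K$. For the ReLU, (ACT1) holds with $(k,1)$ for infinitely many $k$.*

*Proof.* Take $\psi(x)=\sum_{i=1}^k(-1)^{k-i}\binom ki\sigma(ix)$. This is a $k$-th finite difference, so $\psi(x)=\sigma^{(k)}(0)x^k+O(|x|^{k+1})$ near $0$. It also grows at most linearly, so $|\psi(x)|\le C|x|^k$ everywhere. Dominated convergence gives $\psi_0(x)=\sigma^{(k)}(0)x^k$, whose $k$-th Hermite coefficient is nonzero.

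For (ACT2), let $p$ be the Taylor polynomial of degree $\ell$. Use Taylor's theorem near $0$ and linear growth of $\sigma$ elsewhere.

For the ReLU, take $\psi=\psi_0=\sigma$. It is not a polynomial, so infinitely many of its Hermite coefficients are nonzero. ∎

#### 3.2.2 The tanh example

**Theorem 3.3.** *Let $\sigma=\tanh$, let $\ell\ge1$ be odd, and suppose $d\ge d_0$ and $d^{\ell^2}\le n\le d^{(\ell+2)^2}$. Put*
$$H_*=\max\{d^\ell,\ d(n/d)^{1/(\ell+3)}\},\qquad \varepsilon_n=\sqrt{d\min\{H,H_*\}/n}.$$

1. *For every $A$ with $P_Y(A)>0$ and every estimator of $P_{X\mid Y\in A}$, some $T^*\in\mathcal T_H$ forces a $W_1$ error of at least $c\varepsilon_n$ with probability at least $1/2$.*
2. *For every $T^*\in\mathcal T_H$, the estimator of Theorem 3.2 has $\mathcal E(\widehat T)\le C\varepsilon_n\log n$ with probability at least $1-e^{-d}$.*

*Proof.* For tanh, $\mathcal K$ is the set of odd positive integers. Also, $d^k\le N_k$ exactly when $n\ge d^{k^2}$. Hence
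$$\min\{d^\ell,N_\ell\}=d^\ell,\qquad \min\{d^{\ell+2},N_{\ell+2}\}=N_{\ell+2}.$$
Apply Theorem 3.1 with whichever of $k=\ell$ and $k=\ell+2$ gives the larger bound. Apply Theorem 3.2 with indices $(\ell,\ell+2)$. ∎

Since $d^k$ increases in $k$ and $N_k$ does not, this $H_*$ is the one in Section 1.1.

**Corollary 3.1.** *Let $\sigma=\tanh$ and $H=\infty$, and let $P_Y(A)$ be bounded below.*

1. *For any fixed accuracy, $\Omega(d^{7/3})$ samples are necessary and $O(d^{7/3}\log^{8/3}d)$ are sufficient.*
2. *There are no constants $C,a$ for which some estimator has error at most $C(d\log n)^a/\sqrt n$, with probability above $1/2$, for all $d$, $n$ and $T^*$.*

*Proof.* The first claim follows from (2) and the case $\ell=1$, where $\varepsilon_n=d^{7/8}n^{-3/8}$. For the second, take an odd $\ell>2a$ and $n=d^{\ell^2}$. Then $\varepsilon_n\ge d^{(\ell+1)/2}/\sqrt n$, and we let $d\to\infty$. ∎

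**Remark 3.3.** The same argument covers other activations. Take $H=\infty$ and ignore the factor $\log n$.

For the centered softplus $\log\frac{1+e^x}{2}$ we have $1,2\in\mathcal K$. The minimax error is therefore $d^{5/6}n^{-1/3}$ for $d\le n\le d^4$.

For the ReLU, take $k$ large in Theorem 3.1. The minimax error is then $d^{3/4}n^{-1/4}$ in every polynomial range of $n$. The general bound of Shekhar et al. (their Theorem 3.1) approaches $n^{-1/4}$ when its error terms are of order $n^{-1/2}$. The ReLU case shows that this exponent cannot be raised by any bound that is polynomial in $d$ and uniform over widths and activations.

## 4 Conclusion

For the tanh residual class of Shekhar et al., no choice of loss or critic improves on the rate of Theorem 3.3, and a variational objective attains that rate within a factor $\log n$.

The matching estimator is not computationally efficient, and we do not claim that Gaussian-kernel critics attain the rate. We also leave open the sharp dependence on depth and the case where the latent dimension is much smaller than $d$.

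## References

- E. Acerbi and N. Fusco. Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.* 86, 1984.
- L. Ardizzone et al. Analyzing inverse problems with invertible neural networks. *ICLR*, 2019.
- Y. Bai, T. Ma and A. Risteski. Approximability of discriminators implies diversity in GANs. *ICLR*, 2019.
- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud and J.-H. Jacobsen. Invertible residual networks. *ICML*, 2019.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.
- P. Hagemann and S. Neumayer. Stabilizing invertible neural networks using mixture models. *Inverse Problems* 37, 2021.
- J. Klusowski and A. Barron. Minimax lower bounds for ridge combinations including neural nets. arXiv:1702.02828, 2017.
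- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Y. Li, P. Grohs and P. Petersen. The sampling complexity of learning invertible residual neural networks. arXiv:2411.05453, 2024.
- W. Lu, H. Zhang, Y. Li, M. Xu and Q. Lin. Optimal rate of kernel regression in large dimensions. Preprint, 2023.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- S. Shekhar, M. J. Khojasteh, A. Acharya, T. Tohme and K. Youcef-Toumi. VINA: Variational invertible neural architectures. arXiv:2602.20480, 2026.
- G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
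- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.

## Appendix A. Additional Background

Below, $G$ is a standard Gaussian vector. Facts A.1–A.3 can be found in Ledoux and Talagrand (1991) and Wainwright (2019), Fact A.4 in O'Donnell (2014, Chapter 11), and Fact A.5 in Federer (1969, 2.10.43).

**Fact A.1 (Gaussian estimates).** If $f$ is $K$-Lipschitz, then $\mathbb P(|f(G)-\mathbb Ef(G)|>u)\le2e^{-u^2/(2K^2)}$. Every seminorm $S$ satisfies $\mathbb ES(G)^4\le C(\mathbb ES(G))^4$ with $C$ universal. An $m\times N$ standard Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt N$.

**Fact A.2 (Sudakov–Fernique).** If two centered separable Gaussian processes satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(X'_a-X'_b)^2$ for all $a,b$, then $\mathbb E\sup_aX_a\le\mathbb E\sup_aX'_a$.

**Fact A.3 (Fano).** If $D_{KL}(P_j\|Q)\le\kappa$ for $j=1,\dots,K$, then every test among the $P_j$ errs with probability at least $1-(\kappa+\log2)/\log K$ under some $P_j$.

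**Fact A.4 (Hermite expansion).** Let $f\in L^2(\gamma_1)$ have coefficients $\hat f_j$ in the orthonormal Hermite basis. For unit vectors $v,v'$, we have $\mathbb Ef(v\cdot G)f(v'\cdot G)=\sum_j\hat f_j^2\,(v\cdot v')^j$.

**Fact A.5 (Kirszbraun).** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant.

## Appendix B. Deferred Proofs from Section 3

### B.1 Proof of Theorem 3.1

**Reduction to shifts.** Let $m=\lfloor d/(4q)\rfloor$, and take $d_0$ so that $m\ge3$. Among the last $d_{\mathbf z}$ coordinates, choose two disjoint groups $x',x''$ of size $m$. For $t:\mathbb R^m\to\mathbb R^m$, let $T_t$ replace $x''$ by $x''-t(x')$ and fix the other coordinates. Let $P_t$ be the law of $(G,\xi+t(G))$, where $G,\xi\sim\gamma_m$ are independent.

If $T^*=T_t$, then $(X',X'')\sim P_t$. The remaining coordinates, which include $Y$, are standard Gaussian and independent of $(X',X'')$. Projections do not increase $W_1$, so it suffices to prove the bound for estimating $P_t$ from $n$ draws. Note that
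$$D_{KL}(P_t\|P_0)=\tfrac12\|t\|^2.\tag{3}$$

**A well-conditioned space of features.** With $c_k$ as in Lemma C.1, set
$$L=\min\Big\{\big\lfloor H/(qm)\big\rfloor,\ 1+\lfloor c_km^{k-1}\rfloor,\ \big\lfloor(n/m)^{1/(r+1)}\big\rfloor\Big\},\qquad N=Lm.$$
Then $L\ge1$ and $N\ge c\min\{H,d^k,N_r\}$. Take $V\in\mathbb R^{N\times m}$ and $\Gamma$ from Lemma C.1.

Rescale the $\alpha_i$ so that $\|\psi_0\|=1$. Let $\beta\in(0,1]$ be the absolute value of the $k$-th Hermite coefficient of $\psi_0$. Fix $h\in C_c^\infty(\mathbb R)$ with $\|h-\psi_0\|\le\beta/100$. Fix $0<\delta_0\le s/|\mu|$ such that $\|\psi_\delta-\psi_0\|\le\beta/100$ for all $\delta\le\delta_0$. Put $\delta=\delta_0/\sqrt L$.

For $f\in L^2(\gamma_1)$, let $\Sigma_f=\mathbb E f(VG)f(VG)^\top$, where $f$ acts coordinatewise. Its trace is $N\|f\|^2$. Entrywise powers of a Gram matrix are positive semidefinite, so Fact A.4 gives $\Sigma_h\succeq(0.99\beta)^2\,\Gamma$.

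Consider the eigenvectors of

- $\Gamma$ with eigenvalue below $1/2$,
- $\Sigma_h$ with eigenvalue above $8\|h\|^2$,
- $\Sigma_{\psi_\delta-h}$ with eigenvalue above $8\|\psi_\delta-h\|^2$.

Each family spans at most $N/8$ dimensions. Let $\mathcal S$ be the space of $m\times N$ matrices whose rows are orthogonal to all three families. Its dimension $D$ satisfies $mN/2\le D\le mN$.

For $\Theta\in\mathcal S$, put $h_\Theta(x)=\Theta h(Vx)$ and $f_\Theta(x)=\Theta\psi_\delta(Vx)$. We have $\|h\|\le1.01$ and $\|\psi_\delta-h\|\le\beta/50$. Summing the three quadratic forms over the rows of $\Theta$ therefore gives
$$\frac\beta2\|\Theta\|_F\le\|h_\Theta\|\le3\|\Theta\|_F,\qquad \|f_\Theta-h_\Theta\|\le\frac\beta{16}\|\Theta\|_F.\tag{4}$$

**A packing.** Let $S_\Theta$ be the function defined in Lemma C.2. By part (a) of that lemma and Markov's inequality, the set of $\Theta\in\mathcal S$ with
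$$\|\Theta\|_{op}\le C\sqrt N,\qquad \|S_\Theta^2\|\le CD\tag{5}$$
has standard Gaussian measure at least $1/2$.

The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$. Hence any ball of radius $\sqrt D/5$ has Gaussian measure at most $(e/25)^{D/2}\le e^{-D}$. A maximal $\sqrt D/5$-separated subset $\mathcal P$ of the set (5), in Frobenius norm, thus has at least $e^D/2$ elements. By (4) and (5), $\|f_\Theta\|\le C\sqrt D$ for $\Theta\in\mathcal P$.

**The norm constraints.** For $\Theta\in\mathcal P$ and a small constant $\tau>0$, define
$$t_\Theta(x)=\frac{\tau}{\sqrt n}f_\Theta(x)=\frac{\tau\delta^{-r}}{\sqrt n}\sum_{i=1}^q\alpha_i\,\Theta\,\sigma(\mu_i\delta Vx).$$
This is a network without biases, of width $qN\le H$. Its inner matrix stacks the matrices $\mu_i\delta V$, and has operator norm $|\mu|\delta\sqrt L\le s$. Its outer matrix has operator norm at most
$$C\tau\delta^{-r}\sqrt{N/n}\le C\tau\sqrt{mL^{r+1}/n}\le C\tau .$$
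Moreover, $\|t_\Theta\|\le C\tau\sqrt{D/n}\le C\tau\sqrt m$, because $N\le n$. Fix $\tau$ so small that, for all $\Theta\in\mathcal P$,
$$T_{t_\Theta}\in\mathcal T_H,\qquad \|t_\Theta\|\le\sqrt m,\qquad \tfrac n2\|t_\Theta\|^2\le D/8.\tag{6}$$
The other $M-1$ blocks are set to zero.

**Separation in $W_1$.** Let $\Theta\ne\Theta'$ belong to $\mathcal P$, and put $\Delta=\Theta-\Theta'$. Since $S_\Delta\le S_\Theta+S_{\Theta'}$, we have $\|S_\Delta^2\|\le CD$. Lemma C.2(b), with $b=K\sqrt D$, gives a map $\tilde h$ such that
$$|\tilde h|\le K\sqrt D,\qquad \mathrm{Lip}(\tilde h)\le2K\sqrt{D/m},\qquad \|\tilde h-h_\Delta\|\le C\sqrt D/K.$$
As $\|\Delta\|_F\ge\sqrt D/5$, a large constant $K$ makes the last quantity at most $\beta\|\Delta\|_F/16$. By (4), both $f_\Delta$ and $\tilde h$ are then within $\|h_\Delta\|/8$ of $h_\Delta$. Therefore
$$\langle f_\Delta,\tilde h\rangle\ge\tfrac12\|h_\Delta\|^2\ge cD.$$
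Apply Lemma C.3 with $v=\tilde h/(2K\sqrt D)$ to obtain
$$(1+R)\,W_1(P_{t_\Theta},P_{t_{\Theta'}})\ge\tau\sqrt{D/n}\,\big(c-C/R\big).$$
With $R$ a large constant, the laws $P_{t_\Theta}$ are pairwise at distance at least $c\sqrt{D/n}$.

**Completing the proof.** An estimate with error below half this distance identifies $\Theta$. By (3), (6) and Fact A.3, identification fails for some $\Theta\in\mathcal P$ with probability at least
$$1-\frac{D/8+\log2}{D-\log2}\ge\frac12,$$
where we used $D\ge m^2/2\ge3$. Finally, $D\ge c\,d\min\{H,d^k,N_r\}$. ∎

### B.2 Proof of Theorem 3.2

**The model class and the weight.** Put $\varepsilon=\sqrt{d\min\{H,N_r\}/n}$. Since $d\le\min\{H,N_r\}\le n$, we have $\varepsilon\le\sqrt d$ and $2d/\varepsilon\le2\sqrt n$.

If $H\ge N_r$, then $d(d/\varepsilon^2)^{1/r}=N_r$. If $H<N_r$, then $\min\{H,d^\ell+N_r\}=H$. In both cases the quantity $N(\varepsilon)$ in (8) is at most $\min\{H,d^\ell+N_r\}$.

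Take $\mathcal N$ from Lemma C.5 and set
$$\lambda=\varepsilon+\sqrt{(d+\log|\mathcal N|)/n}.$$
That lemma bounds $\lambda$ by a constant times the rate in the theorem. It remains to show that $\mathcal E(\widehat T)\le C\lambda$.

**The critics.** Write $\gamma=\gamma_{d_{\mathbf z}}$. For $T,S\in\mathcal T_H$, let $\nu_y^{T,S}$ be the law of $T_{\mathbf z}(S^{-1}(y,Z))$ with $Z\sim\gamma$. Choose a measurable $g_{T,S}(y,z)$ that is $1$-Lipschitz in $z$ and satisfies
$$\int g_{T,S}(y,\cdot)\,d(\gamma-\nu_y^{T,S})\ge W_1(\gamma,\nu_y^{T,S})-\varepsilon\quad\text{for all }y.$$
To obtain one, enumerate a countable set that is locally uniformly dense among the $1$-Lipschitz functions vanishing at $0$. For each $y$, take the first function that works. Put $\mathcal G=\{0\}\cup\{g_{T,S}:T,S\in\mathcal N\}$.

**Concentration.** Fix $T_0\in\mathcal N$ with $\|T_0^{-1}-(T^*)^{-1}\|\le C\varepsilon$. Define
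$$e_T(y,z)=\big|T_{\mathbf y}((T^*)^{-1}(y,z))-y\big|,\qquad w_T(y)=W_1(\gamma,\nu_y^{T,T^*}),$$
$$\mu_{T,g}(y)=\int g(y,\cdot)\,d(\gamma-\nu_y^{T,T^*}),\qquad \zeta(y)=\mathbb E\big|T_0^{-1}(y,Z)-(T^*)^{-1}(y,Z)\big|.$$
The functions $e_T$, $w_T$ and $\zeta$ are $C$-Lipschitz, and $\mathbb E\zeta\le C\varepsilon$. Duality and the coupling through a common $Z$ give
$$\mu_{T,g}\le w_T,\qquad W_1(\nu_y^{T,T_0},\nu_y^{T,T^*})\le J\zeta(y).\tag{7}$$

Let $\mathbb P_n$ denote the average over $Y_1,\dots,Y_n$. With probability at least $1-e^{-d}$, the following hold for all $T\in\mathcal N$ and $g\in\mathcal G$:
$$\mathbb Ee_T-C\lambda\le\widehat L_{\mathbf y}(T)^{1/2}\le\|e_T\|+C\lambda,\qquad |\mathbb P_nw_T-\mathbb Ew_T|\le C\lambda,\qquad \mathbb P_n\zeta\le C\lambda,$$
$$\Big|\frac1n\sum_i\big[g(Y_i,Z_i)-g(Y_i,T_{\mathbf z}(X_i))\big]-\mathbb P_n\mu_{T,g}\Big|\le C\lambda.$$
Indeed, each statistic is a $(C/\sqrt n)$-Lipschitz function of the underlying Gaussian variables. For the last one we first condition on the $Y_i$. The mean of $\widehat L_{\mathbf y}(T)^{1/2}$ lies between $\mathbb Ee_T$ and $\|e_T\|$. The claim now follows from Fact A.1 and a union bound over at most $5|\mathcal N|^3$ events.

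**Completing the proof.** We have $e_{T_0}\le J|T_0^{-1}-(T^*)^{-1}|$. Since $\nu_y^{T_0,T_0}=\gamma$, (7) also gives $w_{T_0}\le J\zeta$. So the objective at $T_0$ is at most $C\lambda^2$. Both losses are nonnegative, and hence
$$\widehat L_{\mathbf y}(\widehat T)\le C\lambda^2,\qquad \widehat L_{\mathbf z}(\widehat T)\le C\lambda .$$
The first bound gives $\mathbb Ee_{\widehat T}\le C\lambda$, where expectations are taken with $\widehat T$ held fixed. For the critic $g=g_{\widehat T,T_0}$, (7) gives
$$\mu_{\widehat T,g}\ge w_{\widehat T}-\varepsilon-2J\zeta.$$
The second bound therefore gives $\mathbb Ew_{\widehat T}\le C\lambda$.

Finally, fix $y$ and let $X\sim P_{X\mid Y=y}$. Compare $\widehat T(X)$ with $(y,\widehat T_{\mathbf z}(X))$, and the latter with $(y,Z)$. Applying the $J$-Lipschitz map $\widehat T^{-1}$ and integrating over $y$ yields
$$\mathcal E(\widehat T)\le J\big(\mathbb Ee_{\widehat T}+\mathbb Ew_{\widehat T}\big)\le C\lambda.\qquad∎$$

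## Appendix C. Details of Technical Lemmas

### C.1 Directions with nearly orthogonal tensor powers

**Lemma C.1.** *Let $c_k=1/(32(2k-1)!!)$, let $L\ge1$ be an integer with $L-1\le c_km^{k-1}$, and put $N=Lm$. There is $V\in\mathbb R^{N\times m}$ with unit rows $v_i$ and $V^\top V=L\,\mathrm{Id}$ such that $\Gamma=((v_i\cdot v_j)^k)_{i,j}$ has at most $N/8$ eigenvalues below $1/2$.*

*Proof.* Stack $L$ independent uniformly random orthogonal matrices. Distinct rows of one matrix are orthogonal. Rows of different matrices are independent and uniform on the sphere, so $\mathbb E(v_i\cdot v_j)^{2k}\le(2k-1)!!/m^k$. Thus
$$\mathbb E\|\Gamma-\mathrm{Id}\|_F^2\le N(L-1)m\,(2k-1)!!/m^k\le N/32.$$
Choose a realization with $\|\Gamma-\mathrm{Id}\|_F^2\le N/32$. Each eigenvalue below $1/2$ contributes more than $1/4$ to this quantity. ∎

### C.2 Lipschitz truncation of a random network

**Lemma C.2.** *Let $V$ be as in Lemma C.1 and $h\in C_c^\infty(\mathbb R)$. For $\Theta\in\mathbb R^{m\times N}$, put $h_\Theta(x)=\Theta h(Vx)$ and*
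$$S_\Theta(x)=|h_\Theta(x)|+\sqrt m\sup_{0<|u|\le\sqrt m}\frac{|h_\Theta(x+u)-h_\Theta(x)|}{|u|}.$$

*(a) If $\Theta$ is standard Gaussian on a linear subspace of $\mathbb R^{m\times N}$, then $\mathbb E\|\Theta\|_{op}\le2\sqrt N$, and $\mathbb ES_\Theta(x)^4\le C(mN)^2$ for every $x$. Here $C$ depends only on $h$.*

*(b) For every $\Theta$ and $b>0$, there is $\tilde h:\mathbb R^m\to\mathbb R^m$ with $|\tilde h|\le b$, $\mathrm{Lip}(\tilde h)\le2b/\sqrt m$ and $\|\tilde h-h_\Theta\|\le2\|S_\Theta^2\|/b$.*

*Proof.* (a) Both $\|\Theta\|_{op}$ and $S_\Theta(x)$ are seminorms in $\Theta$. By Jensen's inequality, adding an independent Gaussian on the orthogonal complement does not decrease their moments. So we may assume that $\Theta$ has independent standard entries. By Fact A.1, it then suffices to prove $\mathbb ES_\Theta(x)\le C\sqrt{mN}$.

The first term of $S_\Theta(x)$ has mean at most $\sqrt{mN}\sup|h|$. For the second, let $0<\rho\le\sqrt m$ and $|e|\le1$, and put
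$$\kappa(\rho,e)=\frac{h(Vx+\rho Ve)-h(Vx)}{\rho}.$$
Since $|Ve|=\sqrt L|e|$, we have $|\kappa|\le C\sqrt L$, and $\kappa$ is $C\sqrt L$-Lipschitz in $e$. Its $j$-th coordinate equals
$$(v_j\cdot e)\int_0^1h'(v_j\cdot x+a\rho\,v_j\cdot e)\,da.$$
Hence $|\partial_\rho\kappa_j|\le C(v_j\cdot e)^2\le C|v_j\cdot e|$, and $\kappa$ is also $C\sqrt L$-Lipschitz in $\rho$.

Consider the Gaussian process $w^\top\Theta\,\kappa(\rho,e)$, with $|w|\le1$. The standard deviation of an increment is at most $C\sqrt L$ times the Euclidean distance between the indices $(\rho,e,w)$. For independent standard Gaussians $g_0\in\mathbb R$ and $g,g'\in\mathbb R^m$, Fact A.2 gives
$$\mathbb E\sup_{\rho,e}|\Theta\kappa(\rho,e)|\le C\sqrt L\ \mathbb E\sup_{\rho,e,w}(\rho g_0+e\cdot g+w\cdot g')\le C\sqrt{Lm}=C\sqrt N .$$

(b) On $E=\{S_\Theta\le b\}$, the map $h_\Theta$ is bounded by $b$ and is $(2b/\sqrt m)$-Lipschitz. For points within distance $\sqrt m$ this follows from the second term of $S_\Theta$, and for other points from the first.

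Extend $h_\Theta|_E$ by Fact A.5 and project the values onto the ball of radius $b$. The resulting map $\tilde h$ equals $h_\Theta$ on $E$. Off $E$, we have $|\tilde h-h_\Theta|\le2S_\Theta\le2S_\Theta^2/b$. ∎

### C.3 A Wasserstein lower bound for shifts

**Lemma C.3.** *Let $t,t',v:\mathbb R^m\to\mathbb R^m$ satisfy $\|t\|,\|t'\|\le\sqrt m$, $|v|\le1$ and $\mathrm{Lip}(v)\le m^{-1/2}$. For every $R>0$,*
$$(1+R)\,W_1(P_t,P_{t'})\ge\langle t-t',v\rangle-\frac2R\|t-t'\|.$$

*Proof.* Let $\Pi$ be the projection onto the ball of radius $R\sqrt m$. The function $\phi(x',x'')=v(x')\cdot\Pi(x'')$ is $(1+R)$-Lipschitz. Put $\Xi=\mathrm{Id}-\Pi$ and $U_a=\xi+at(G)+(1-a)t'(G)$. Then
$$\int\phi\,d(P_t-P_{t'})=\langle t-t',v\rangle-\mathbb E\big[v(G)\cdot(\Xi(U_1)-\Xi(U_0))\big].$$
The map $\Xi$ is $1$-Lipschitz and vanishes on the ball, so
$$|\Xi(U_1)-\Xi(U_0)|\le|t(G)-t'(G)|\int_0^1\mathbf 1\{|U_a|>R\sqrt m\}\,da.$$
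Since $\mathbb E|U_a|^2\le4m$, each event in the integral has probability at most $4/R^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

### C.4 Covering one block

In the last two lemmas we assume (ACT2) and $0<\varepsilon\le\sqrt d$, and write
$$N(\varepsilon)=\min\big\{H,\ d^\ell+d(d/\varepsilon^2)^{1/r}\big\},\qquad \omega=2d/\varepsilon\ge2\sqrt d.\tag{8}$$
Call $\Phi:\mathbb R^d\to\mathbb R^d$ *$K$-regular* if $\mathrm{Lip}(\Phi)\le K$ and $|\Phi(0)|\le K\sqrt d$.

**Lemma C.4.** *If $\Phi$ is $K$-regular, then $\mathcal F_H$ contains an $\varepsilon$-net for the seminorm $F\mapsto\|F\circ\Phi\|$ of log-cardinality at most $C\,dN(\varepsilon)\log\omega$. Here $C$ may also depend on $K$.*

*Proof.* Put $\xi=\Phi(G)$. For each fixed $j$, we have $\mathbb E|\xi|^j\le Cd^{j/2}$.

*A parametric family.* Let $\mathcal A(\ell_0,n_0)$ consist of the maps
$$x\mapsto Q(x)+\sum_{j\le n_0}u_j\sigma(w_j\cdot x+b_j),$$
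where $Q:\mathbb R^d\to\mathbb R^d$ is a polynomial of degree at most $\ell_0\le\ell$, and where $n_0$ and all parameters are bounded by $\omega^C$. There are $O(d^{\ell_0+1}+dn_0)$ parameters. The map from parameters to functions is $\omega^{C'}$-Lipschitz in our seminorm. A grid therefore gives an $\varepsilon/4$-net of log-cardinality at most $C(d^{\ell_0+1}+dn_0)\log\omega$.

If $N(\varepsilon)=H$, we use $\mathcal F_H\subset\mathcal A(0,H)$. Otherwise we show that every $F\in\mathcal F_H$ is within $\varepsilon/4$ of $\mathcal A(\ell,n_0)$, with $n_0\le Cd(d/\varepsilon^2)^{1/r}$. In either case $\mathcal F_H$ is covered by the required number of balls of radius $\varepsilon/2$. Picking one element of $\mathcal F_H$ from each ball that meets it gives the net.

*Sampling the units.* Write $F(x)=b'+\sum_ju_j\sigma(w_j\cdot x+b_j)$, omitting units with $u_j=0$. Put $\varrho=\sigma-p$ and
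$$a_j=|u_j|^2+|w_j|^2+b_j^2+(w_j\cdot\mathbb E\xi)^2 .$$
Both weight matrices have rank at most $d$, so
$$\sum_ja_j\le2ds^2+B^2+s^2|\mathbb E\xi|^2\le Cd.$$
By Fact A.1, $\mathbb E|w_j\cdot\xi+b_j|^{2r}\le Ca_j^r$. Then (ACT2) gives
$$\mathbb E|u_j\varrho(w_j\cdot\xi+b_j)|^2\le Ca_j^{r+1}.\tag{9}$$

Let $\theta=c_1(\varepsilon^2/d)^{1/r}\le1$ and $\pi_j=\min\{1,a_j/\theta\}$. With independent $\chi_j\sim\mathrm{Bernoulli}(\pi_j)$, define
$$\widetilde F(x)=b'+\sum_ju_j\,p(w_j\cdot x+b_j)+\sum_j\frac{\chi_j}{\pi_j}\,u_j\,\varrho(w_j\cdot x+b_j).$$
Independence and (9) give
$$\mathbb E_\chi\|(\widetilde F-F)\circ\Phi\|^2\le C\sum_{j:\,a_j<\theta}\theta a_j^r\le Cd\theta^r,\qquad \mathbb E_\chi\sum_j\chi_j\le Cd/\theta .$$
For small $c_1$, Markov's inequality yields a realization with error at most $\varepsilon/8$ and at most $Cd/\theta$ sampled units.

*Bounding the parameters.* Suppose first that $r\ge2$. By (9), a sampled term with $\pi_j<1$ has seminorm at most $C\theta a_j^{(r-1)/2}\le C\theta\sqrt{a_j}$. Delete all such terms with $a_j\le c_2\omega^{-2}$. This costs at most $C\sqrt{c_2}\,d/\omega$, which is at most $\varepsilon/8$ for small $c_2$. Every remaining term has $1/\pi_j\le C\omega^2$.

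For the ReLU, use homogeneity instead and divide $u_j,w_j,b_j$ by $\sqrt{\pi_j}$. The squared norms of the new parameters are at most $a_j/\pi_j=\max\{a_j,\theta\}\le Cd$.

Finally, expand $\varrho=\sigma-p$ in the retained terms and collect all polynomial terms into $Q$. Since $p(0)=0$, $|w_j|\le1$ and $|b_j|\le B$, each coefficient of $u_jp(w_j\cdot x+b_j)$ is at most $C|u_j|(|w_j|+|b_j|)\le Ca_j$ in norm. So each coefficient of $Q$ is at most
$$B+C\sum_ja_j+C\sum_j\chi_j\max\{a_j,\theta\}\le Cd.$$
The resulting map lies in $\mathcal A(\ell,n_0)$. ∎

### C.5 Covering the inverse network

The inverse of a block evaluates $F$ at a point that itself depends on $F$, so Lemma C.4 does not apply directly. We apply it along the fixed-point iteration.

**Lemma C.5.** *There is $\mathcal N\subset\mathcal T_H$ with $\log|\mathcal N|\le C\,dN(\varepsilon)\log^2\omega$ such that every $T\in\mathcal T_H$ has some $T_0\in\mathcal N$ with $\|T^{-1}-T_0^{-1}\|\le C\varepsilon$.*

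*Proof.* Fix a $K$-regular map $\Phi$ and put $K'=(K+2B)/(1-s^2)$. For a $K'$-regular map $\Psi$, let $\mathcal C(\Psi)\subset\mathcal F_H$ be the net from Lemma C.4. Define
$$\mathcal B_0=\{0\},\qquad \mathcal B_{i+1}=\{\Phi-F'\circ\Psi:\ \Psi\in\mathcal B_i,\ F'\in\mathcal C(\Psi)\}.$$
Every block is $s^2$-Lipschitz and satisfies $|F'(0)|\le2B$. By induction, all these maps are $K'$-regular, and $\log|\mathcal B_i|\le Ci\,dN(\varepsilon)\log\omega$.

Let $F\in\mathcal F_H$ and $\Psi^*=(\mathrm{Id}+F)^{-1}\circ\Phi$. Then $\Psi^*=\Phi-F\circ\Psi^*$ and $\|\Psi^*\|\le C\sqrt d$. Given $\Psi_i\in\mathcal B_i$, choose $F'\in\mathcal C(\Psi_i)$ with $\|(F'-F)\circ\Psi_i\|\le\varepsilon$. The map $\Psi_{i+1}=\Phi-F'\circ\Psi_i$ satisfies
$$\|\Psi_{i+1}-\Psi^*\|\le\varepsilon+s^2\|\Psi_i-\Psi^*\|.$$
After $i=\lceil C\log\omega\rceil$ steps, the error is at most $C\varepsilon$.

Apply this construction to $\Phi=\mathrm{Id}$ to approximate $(\mathrm{Id}+F_M)^{-1}$. Apply it again to each resulting map to handle $F_{M-1}$, and continue through all $M$ blocks. The regularity constants depend only on $s,B,M$. Each $(\mathrm{Id}+F_j)^{-1}$ is $(1-s^2)^{-1}$-Lipschitz, so the accumulated error is at most $C\varepsilon$.

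The log-cardinalities add over the $M$ stages. Hence $\{T^{-1}:T\in\mathcal T_H\}$ is covered by at most $\exp(C\,dN(\varepsilon)\log^2\omega)$ balls of radius $C\varepsilon$. Choosing one network for each ball that meets this set gives $\mathcal N$. ∎
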